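\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\Avg}{\mathrm{Avg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ltwo}[1]{\lVert #1\rVert_{L^2}}

\title{Counterfactual Certification Is Quadratically Cheaper:\\
Tight Bounds for Sequential Unlearning\\ with Stochastic Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that is fine-tuned on the retained data after every deletion can be certified
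against retraining from scratch, or against a counterfactual run in which only one deleted
record is missing. We determine what the second choice saves. For smooth strongly convex
objectives with $n$ records, $p$ parameters and $q$ per-record gradients per deletion, we
give an algorithm whose squared error is $\tilde O(p/(nq))$ under the retraining reference
and $\tilde O(\sqrt p/(nq)+p/n^2)$ under the counterfactual one, uniformly in the number of
requests. It is never told which records were deleted, stores $O(\log n)$ vectors, and has
its whole memory certified. We prove matching lower bounds for algorithms with comparable
memory and data-independent sampling. At the statistical error level $1/n$, the optimal
cost per deletion is therefore $\tilde\Theta(p)$ gradients for the first reference and
$\tilde\Theta(\sqrt p)$ for the second. The saving survives unknown dependence among up to
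about $\sqrt{n/p}$ deletions, and disappears beyond that size.
\end{abstract}

\section{Introduction}

A deployed model may have to honor deletion requests for as long as it is in service. A
convenient way to do so is to erase the records and continue training on what is left,
with enough noise that the result is indistinguishable from a reference that never saw
them \cite{neel,chourasia,langevin,pnsgd}. The usual reference is a model retrained without
\emph{all} the records deleted so far \cite{ginart}. Benarroch, Atif and Capp\'e \cite{bac}
call it the \emph{cumulative-deletion reference}. They propose a \emph{counterfactual
reference} instead, in which a single request is removed from the history and everything
else is replayed. Their algorithm, CoSU, certifies every request against this reference
with a fixed number of full-batch gradient steps and a bounded loss of accuracy.

The new reference protects requests one at a time, so it is worth adopting only if it is
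cheaper. The evidence in \cite{bac} is a comparison between particular algorithms, and it
leaves three questions open. Does a gap remain between the \emph{best} algorithms for the
two references? How much of it depends on the requests being independent? And how small can
the cost be made with stochastic gradients, given that one full-batch step already reads
the entire dataset?

We answer these questions for smooth strongly convex objectives. Suppose that every release
must be within squared distance $1/n$ of the current minimizer, which is the order of the
statistical error, and that the dimension $p$ is below $n$. Up to logarithmic factors, and
for a fixed condition number and privacy level, the number of per-record gradients needed
per deleted record is as follows.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & counterfactual & cumulative-deletion\\
\midrule
One pass or more per request \cite{bac,neel,pnsgd} & $n$ & $n$\\
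Periodic private retraining (Section~\ref{sec:baseline}) & $\sqrt n$ & $\sqrt{np}$\\
Our algorithm (Theorems~\ref{thm:cert} and~\ref{thm:utility}) & $\sqrt p$ & $p$\\
Lower bounds (Theorems~\ref{thm:joint} and~\ref{thm:single}) & $\sqrt p$ & $p$\\
\bottomrule
\end{tabular}
\end{center}

The gap is thus inherent to fine-tuning on the retained data, and it is quadratic. It comes
from the dimension: under both references, the optimal cost is independent of the number of
requests and depends on $n$ only through logarithms. We also determine the optimal error
when every set of $k$ deleted records must be protected jointly. This interpolates between
the two references and gives the price of dependent requests.

The algorithm borrows an idea from panel surveys. A fresh sample measures an average
poorly, but the \emph{same} sample, read twice, measures a small change in that average
well. We chain $O(\log n)$ such samples, of geometrically increasing size and age. The old
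ones contain many records that have since been deleted. However, we only store differences
between two unbiased estimates of the same quantity, in which the contributions of these
records largely cancel. A small amount of noise then hides all of them at once.

\section{Related Work}

\paragraph{Sequential unlearning by fine-tuning}
Descent-to-Delete \cite{neel}, noisy gradient descent \cite{chourasia,langevin} and CoSU
\cite{bac} take full-batch steps, and projected noisy SGD \cite{pnsgd} runs whole epochs.
Some of these guarantees are already uniform in the number of requests, but each request
reads all the retained records. The counterfactual reference is due to \cite{bac}, and
extends the single-request reference of Sekhari et al.\ \cite{sekhari}. Its joint version
appears in \cite[Appendix~D]{bac} for publicly known blocks of dependent requests. We do
not assume that the blocks are known.

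\paragraph{Methods with more information}
Newton-type removal uses the deleted records together with curvature information
\cite{guo,sekhari}. Shang et al.\ \cite{shang} control the accumulation of its error in high
dimension, using Newton steps on the full retained objective. Exact unlearning by coupling
\cite{ullah21,ullah23} keeps the training trajectory and revisits the deleted record. For
smooth convex losses at the optimal risk, it costs an expected $\tilde O(\sqrt{p/n})$
fraction of a retraining \cite{ullah23}. Methods that are handed the deleted records lie
outside the setting of \cite{bac} and outside our lower bounds.

\paragraph{Lower bounds}
Huang and Canonne \cite{huang} treat algorithms without side information about the data.
Regehr et al.\ \cite{regehr} bound the statistical cost of unlearning when computation is
unlimited, and Radi\'c et al.\ \cite{radic} bound the memory needed when only the forget set
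is available. We are not aware of an earlier separation between the two sequential
references.

\paragraph{Tools}
Our estimator combines rotation sampling \cite{patterson} with multilevel and nested
variance reduction \cite{giles,snvrg}. Its dyadic schedule and its accumulators initialized
with noise follow continual and pan-private counting \cite{continual,panprivate}. Probing an
input that changes without notice is the evolving-data model of \cite{evolving}.
Theorem~\ref{thm:single} combines a fingerprinting argument \cite{buv,dssuv} with a count of
memory states.

\section{Sequential Unlearning with a Reading Budget}

\subsection{Notation}

A dataset is an array $D=(d_1,\dots,d_n)$ of \emph{slots}. Each slot holds a record or the
empty symbol $\bot$, and $D\setminus G$ is the array with the slots in $G$ emptied. We take
$n$ to be a power of two, padding with empty slots if necessary. With $\ell(\cdot,\bot):=0$,
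the objective on $\mathbb R^p$ is
\[
f_D(\theta):=\frac1n\sum_{i=1}^n\ell(\theta,d_i)+\Omega(\theta).
\]

\begin{assumption}[Smooth strongly convex objectives]
\label{ass:loss}
Each $\ell(\cdot,d)$ is convex, $M$-Lipschitz and $L$-smooth. The public regularizer
$\Omega$ is $m$-strongly convex, $L$-smooth and minimized at $0$. We write $\kappa:=L/m$.
\end{assumption}

We rescale so that $M=m=1$. All minimizers then lie in the unit ball. The \emph{mean
problem} is the special case $\ell(\theta,d)=-\langle\theta,d\rangle$ with $\|d\|\le1$ and
$\Omega(\theta)=\|\theta\|^2/2$. Its minimizer is the sum of the records divided by $n$.

We write $X\simeq_{\eps,\delta}Y$ if $\Pr(X\in S)\le e^\eps\Pr(Y\in S)+\delta$ for every
measurable $S$, and likewise with $X$ and $Y$ exchanged. Throughout, $0<\eps\le1$ and
$0<\delta<1$. The letters $c,C,C_0$ denote positive absolute constants, and $\tilde O$ hides
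powers of $\log(n/\delta)$.

\subsection{Sequential unlearning process}

Requests are nonempty sets of slots $G_1,G_2,\dots$, of sizes $g_r$, chosen independently of
the randomness of the algorithm. A request may name slots that are already empty. Let
$D_0:=D$ and $D_r:=D_{r-1}\setminus G_r$, and let $\theta_r^\star$ minimize $f_{D_r}$. A
\emph{pipeline} uses a random string $\omega$ to compute states
\[
Z_0=\A(D),\qquad Z_r=\U_r(Z_{r-1},D_r),
\]
and releases a function $\theta_r$ of $Z_r$. It has \emph{budget} $q\ge1$ if $\U_r$ reads at
most $qg_r$ slots of $D_r$. Its \emph{risk} is
\[
\rho:=\sup_{D,\ (G_s)_s,\ r\ge0}\ \E\|\theta_r-\theta_r^\star\|^2 .
\]
The corresponding worst-case excess empirical risk lies between $\rho/2$ and $\kappa\rho$.

\begin{definition}[Two classes of pipelines]
A pipeline is \emph{blind} if it is told only the sizes of the requests. It may choose its
reads adaptively, and its memory is unlimited.

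A pipeline is \emph{$B$-bit oblivious} if each $Z_r$ takes at most $2^B$ values and the
positions that it reads are determined by $\omega$ and the sizes of the requests. It may be
told the sets $G_1,\dots,G_r$, and it is not charged for storing $\omega$.
\end{definition}

Blindness is the requirement that the updates be public maps of the state and the retained
data, as in \cite[Assumption~1]{bac}. The second class contains fine-tuning by minibatch SGD
in finite precision, with or without momentum. In our lower bounds, a read reveals the whole
content of the slot, and training and computation are unrestricted. Our algorithm belongs to
both classes and evaluates one gradient per read.

\subsection{The two references}

\begin{definition}[Cumulative-deletion certificate \cite{ginart}]
\label{def:cd}
A pipeline is \emph{cumulative} if, for every dataset, request sequence and $r$, the release
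$\theta_r$ is $(\eps,\delta)$-indistinguishable from the initial release of $\A(D_r)$.
\end{definition}

\begin{definition}[Counterfactual certificate, after \cite{bac}]
\label{def:cf}
Let $\theta_r^{\langle V\rangle}$ be the $r$-th release of the pipeline started from
$D\setminus V$ and given the same requests. The pipeline is \emph{$k$-counterfactual} if
$\theta_r\simeq_{\eps,\delta}\theta_r^{\langle V\rangle}$ for every dataset, request sequence
and $r$, and every $V\subseteq G_1\cup\dots\cup G_r$ with $|V|\le k$.
\end{definition}

For single-record requests, the case $k=1$ is the certificate of \cite[Definition~3]{bac}
together with its persistence \cite[Proposition~2]{bac}. A larger $k$ covers groups, and
dependent requests issued at different times.

A certificate is \emph{full} if it holds for the state $Z_r$ in place of $\theta_r$. The
owner then keeps nothing that could not be published. As in \cite{bac}, no certificate
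covers an observer who saved a release from before the deletion.

A cumulative pipeline at level $(\eps/2,\delta/3)$ is $k$-counterfactual at level
$(\eps,\delta)$ for every $k$, because both runs in Definition~\ref{def:cf} are close to
$\A(D_r)$.

\subsection{Periodic retraining as a baseline}
\label{sec:baseline}

With budget $q$, a private model can be retrained in the background about once every $n/q$
deletions. Staleness then contributes a squared error of order $1/q^2$. Noise calibrated to
one record adds $p/n^2$, while noise calibrated to the $n/q$ pending deletions adds $p/q^2$.
Setting the total to $1/n$ gives the second row of the table in the introduction.

\section{The RoPU Algorithm}
\label{sec:algo}

We call our scheme Rotating-Panel Unlearning (RoPU). Its parameters are three powers of two,
namely a reading rate $w\ge2$, a batch size $b\in[w,n]$ and a number of steps $R$, together
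with noise scales $\sigma_0,\dots,\sigma_\Lambda$. Here
\[
\Lambda:=\log_2(n/b),\qquad n_j:=2^jb,\qquad \tau:=b/w,\qquad W_j:=4(R+2^j)\tau .
\]
The symbol $\N_\sigma$ denotes a fresh vector with independent $\N(0,\sigma^2)$ coordinates.

\paragraph{Clock}
Once $G_r$ has been erased, the algorithm runs for $g_r$ \emph{ticks}. Time is partitioned
into \emph{rounds} of $\tau$ ticks, into \emph{epochs} of $R$ rounds and, for
$0\le j\le\Lambda$, into dyadic \emph{blocks of level $j$}, which last $2^j$ rounds. The
\emph{parent} of a block of level $j<\Lambda$ is the last block of level $j+1$ that is
complete when it begins. A block of level $j\ge1$ thus has two children, the two halves of
the next block of level $j$.

\paragraph{Panels}
A \emph{panel} $S$ of size $s$ is obtained by cutting the slots into $s$ equal intervals and
picking one slot uniformly in each. The picks need only be $\lambda$-wise independent, with
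$\lambda$ given in Section~\ref{sec:theory}. Different panels are independent. For a
\emph{field} $v:\{1,\dots,n\}\to\mathbb R^p$, let
\[
S[v]:=\frac1s\sum_{i\in S}v(i),\qquad \Avg[v]:=\frac1n\sum_{i=1}^nv(i).
\]

\paragraph{Measurements}
During each block $I$, a pointer sweeps the slots $1,\dots,n$ at constant speed. For a point
$x$, let $v_{I,x}(i)$ be the gradient at $x$ of the loss of slot $i$, \emph{as it is when the
pointer passes}. A \emph{measurement} is an accumulator that starts from $\N_\sigma$ and
collects one or two averages $S[v_{I,x}]$ term by term. Only the slots of the panels are read.

\paragraph{Tracks}
The algorithm runs $\Lambda+1$ copies of projected gradient descent, called \emph{tracks}.
Each restarts from $0$ when an epoch begins, and takes the step
\begin{equation}
\label{eq:step}
x\leftarrow\Pi\bigl(x-\eta(\hat g+\nabla\Omega(x))\bigr),\qquad\eta:=1/(2\kappa),
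\end{equation}
at the end of every round, where $\Pi$ is the projection on the unit ball. The \emph{output}
of a track is the last iterate of its last complete epoch. In round $I$, track $j\ge1$ draws
a fresh panel $S$ of size $b$ and uses the measurement
\[
\hat g=S[v_{I,x}]+\N_{\sigma_j}.
\]
These tracks only supply rough points at which gradients are evaluated.

\paragraph{Corrections}
Every block $I$ of level $j$ has its own panel $S_I$ of size $n_j$ and an \emph{anchor} $a_I$,
which is fixed when the block begins. The anchor is the output of track $j$ if $j\ge1$, and
the current iterate of track $0$ if $j=0$. Let $v_I:=v_{I,a_I}$. If $I$ has a parent $P$, the
algorithm measures, \emph{during $P$}, the correction
\begin{equation}
\label{eq:correction}
Y_I:=S_P[v_P]-S_I[v_P]+\N_{\sigma_0}.
\end{equation}
Corrections measured in a block of level $j$ are discarded $3\cdot2^j$ rounds after that block
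began. In round $I_0$, with $I_{j+1}$ the parent of $I_j$, track $0$ uses
\begin{equation}
\label{eq:estimator}
\hat g=\bigl(S_{I_0}[v_{I_0}]+\N_{\sigma_0}\bigr)+\sum_{j=0}^{\Lambda-1}Y_{I_j}.
\end{equation}
The release $\theta_r$ is the output of track $0$.

\paragraph{State and training}
The state consists of the clock modulo its period $\tau\max\{R,2^\Lambda\}$, the panels still
needed, the iterates and outputs of the tracks, the current anchors, the open accumulators
and the stored corrections. The learning algorithm $\A$ draws the clock uniformly, draws the
panels, sets all vectors to zero, and runs $W_\Lambda$ ticks on $D$.

\section{Theoretical Guarantees}
\label{sec:theory}

\subsection{Upper bounds}

In this subsection, $p\le n$, $n\ge64\kappa^4$ and $8\log_2n\le q\le n$. Let $w$ be the largest
power of two at most $q/(4\log_2n)$, and let $R$ be the smallest power of two at least
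$4\kappa\log n$. Set
\[
H:=20R\log_2n,\qquad \mu:=\sqrt{2\log(2/\delta)+2\eps}-\sqrt{2\log(2/\delta)},
\]
and let $\lambda$ be the smallest even integer at least $\log(12H/\delta)$. For a large enough
$C_0$, the noise scales are
\begin{equation}
\label{eq:noise}
\sigma_j:=\frac{C_0\sqrt H}{\mu}\Bigl(\frac{k_j}{n}+\frac\lambda b\Bigr).
\end{equation}
There are two calibrations, in both of which $b$ is rounded down to a power of two:
\begin{align*}
\text{counterfactual, for $k\le n$:}&\qquad k_j:=k,\qquad\ \, b:=\min\{n,\ p^{1/4}\sqrt{nw}\};\\
\text{cumulative:}&\qquad k_j:=W_j,\qquad b:=\sqrt{nw}.
\end{align*}

\begin{theorem}[Certification of RoPU]
\label{thm:cert}
Under Assumption~\ref{ass:loss}, RoPU is $k$-counterfactual with the first calibration and
cumulative with the second. Both certificates are full.
\end{theorem}

\begin{theorem}[Utility of RoPU]
\label{thm:utility}
Under Assumption~\ref{ass:loss}, the risks of the two calibrations are, respectively,
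\[
\tilde O\Bigl(\frac{\kappa^2}{\eps^2}\Bigl(\frac{\sqrt p}{nq}+\frac{pk^2}{n^2}\Bigr)\Bigr)
\qquad\text{and}\qquad
\tilde O\Bigl(\frac{\kappa^3}{\eps^2}\cdot\frac{p}{nq}\Bigr).
\]
\end{theorem}

The two exponents have a short explanation. Reading the smallest panel takes about $b/q$
deletions, so the release lags behind the minimizer by $b/(nq)$. A record of that panel has
weight $1/b$, and hiding it takes noise of norm $\sqrt p/b$. Balancing these two terms gives
the squared error $\sqrt p/(nq)$. Under the cumulative-deletion reference, the noise must hide
the lag as well. Both terms then carry the factor $\sqrt p$, and the balance gives $p/(nq)$.

\begin{proposition}[Resources]
\label{prop:resources}
RoPU is blind, has budget $q$, and trains with $\tilde O(\kappa n)$ per-record gradients. Its
state consists of $O(\log n)$ vectors and $O(\lambda\log^2n)$ further bits. It has a $B_0$-bit
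oblivious implementation, with $B_0=\lceil Cp\log^3(n/(\eps\delta))\rceil$, for which
Theorems~\ref{thm:cert} and~\ref{thm:utility} still hold.
\end{proposition}

These three results are proved in Appendices~\ref{app:cert} and~\ref{app:utility}.

\subsection{Lower bounds}

Both lower bounds hold for the mean problem. They assume $B\ge p$ and $n\ge\max\{400q,4B\}$.

\begin{theorem}[Cost of joint protection]
\label{thm:joint}
Let $\delta\le1/100$, and let a pipeline with budget $q$ be blind or $B$-bit oblivious. If it
is $k$-counterfactual, then
\[
\rho\ \ge\ c\,\min\Bigl\{\frac{pk^2}{n^2},\ \frac p{nq},\ \frac p{B^2}\Bigr\}.
\]
If it is cumulative, the same bound holds with $k=\infty$. For a blind pipeline one may take
$B=p$, whatever its memory.
\end{theorem}

\begin{theorem}[Cost of individual protection]
\label{thm:single}
Let $\delta\le1/n$. Every $B$-bit oblivious, $1$-counterfactual pipeline with budget $q$ has
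\[
\rho\ \ge\ \frac{c}{\log^2n}\,\min\Bigl\{\frac{\sqrt p}{nq},\ \frac p{B^2}\Bigr\}.
\]
\end{theorem}

Neither theorem requires the certificate to be full, so a hidden clean state does not help.
The proofs are in Appendices~\ref{app:joint} and~\ref{app:single}.

\subsection{The optimal trade-off}

Fix $\kappa$ and $\eps$, and let $\delta=n^{-\beta}$ for a fixed $\beta\ge1$. Constants may now
depend on these three numbers, and $n$ is large. ``Optimal'' refers to the best $B_0$-bit
oblivious pipeline, in the worst case over the losses of Assumption~\ref{ass:loss}.

\begin{corollary}[Optimal risk]
\label{cor:risk}
If $\max\{8\log_2n,\ B_0^2/n\}\le q\le n/400$, the optimal risk with budget $q$ is
\[
\tilde\Theta\Bigl(\frac{\sqrt p}{nq}+\frac p{n^2}\min\Bigl\{k^2,\frac nq\Bigr\}\Bigr)
\quad\text{($k$-counterfactual)},\qquad
\tilde\Theta\Bigl(\frac p{nq}\Bigr)\quad\text{(cumulative)}.
\]
The second rate is also optimal among all blind pipelines.
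\end{corollary}

\begin{proof}
For the upper bounds, use the counterfactual calibration when $k^2\le n/q$. Otherwise use the
cumulative one at level $(\eps/2,\delta/3)$. The lower bounds are Theorems~\ref{thm:joint}
and~\ref{thm:single}, in which $p/B_0^2\ge p/(nq)$.
\end{proof}

\begin{corollary}[Optimal cost at the statistical error]
\label{cor:cost}
Let $p\le n/\log^Cn$. The smallest budget that achieves $\rho\le1/n$ is
\begin{enumerate}
\item[(a)] $\tilde\Theta(\sqrt p)$ for the $k$-counterfactual certificate, if
$1\le k\le\sqrt{n/(p\log^Cn)}$;
\item[(b)] $\tilde\Theta(p)$ for the $k$-counterfactual certificate if $k\ge C\sqrt{n/p}$, and
for the cumulative one.
\end{enumerate}
Part (b) also holds among all blind pipelines.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:utility}. For the lower bounds, we may assume
$q\le n/400$. The term $p/B_0^2$, and in (b) the term $pk^2/n^2$, is too large to be the
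minimum in Theorems~\ref{thm:joint} and~\ref{thm:single} when $\rho\le1/n$. Hence
$q\ge c\sqrt p/\log^2n$ in (a) and $q\ge cp$ in (b).
\end{proof}

Independence of the requests is therefore more than the counterfactual reference needs. All
coalitions of up to about $\sqrt{n/p}$ records can be protected at the cost of protecting one
record, without knowing who belongs to them. Just above this size, the cost jumps to that of
certifying against retraining.

\section{Conclusion}

For unlearning by fine-tuning on the retained data, the counterfactual reference lowers the
optimal cost of a deletion from $\tilde\Theta(p)$ to $\tilde\Theta(\sqrt p)$ per-record
gradients. Neither reference forces the cost to grow with the number of requests. Our bounds
are tight up to logarithms for fixed $\kappa$ and $\eps$. We have not optimized the dependence
on these two parameters, and we report no experiments. Unlike CoSU, RoPU keeps several
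certified vectors and fixes its privacy level before training. It remains open whether
adaptive reading can beat $\sqrt p$ under the counterfactual reference, which could only widen
the gap among blind pipelines.

\begin{thebibliography}{99}\small
\bibitem{bac} H. Benarroch, J. Atif, O. Capp\'e. Counterfactual certification for sequential
unlearning with long-run performance guarantees. arXiv:2610.17993, 2026.
\bibitem{neel} S. Neel, A. Roth, S. Sharifi-Malvajerdi. Descent-to-delete: gradient-based methods
for machine unlearning. ALT, 2021.
\bibitem{chourasia} R. Chourasia, N. Shah. Forget unlearning: towards true data-deletion in machine
learning. ICML, 2023.
\bibitem{langevin} E. Chien, H. Wang, Z. Chen, P. Li. Langevin unlearning: a new perspective of noisy
gradient descent for machine unlearning. NeurIPS, 2024.
\bibitem{pnsgd} E. Chien, H. Wang, Z. Chen, P. Li. Certified machine unlearning via noisy stochastic
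gradient descent. NeurIPS, 2024.
\bibitem{ginart} A. Ginart, M. Guan, G. Valiant, J. Zou. Making AI forget you: data deletion in
machine learning. NeurIPS, 2019.
\bibitem{sekhari} A. Sekhari, J. Acharya, G. Kamath, A. T. Suresh. Remember what you want to forget:
algorithms for machine unlearning. NeurIPS, 2021.
\bibitem{guo} C. Guo, T. Goldstein, A. Hannun, L. van der Maaten. Certified data removal from machine
learning models. ICML, 2020.
\bibitem{shang} C. Shang, H. Zou, B. Zhu, A. Maleki. Error accumulation in second-order sequential
machine unlearning. arXiv:2611.03445, 2026.
\bibitem{ullah21} E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora. Machine unlearning via algorithmic
stability. COLT, 2021.
\bibitem{ullah23} E. Ullah, R. Arora. From adaptive query release to machine unlearning. ICML, 2023.
\bibitem{huang} Y. Huang, C. Canonne. Tight bounds for machine unlearning via differential privacy.
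arXiv:2309.00886, 2023.
\bibitem{regehr} M. Regehr, G. Kamath, A. Lowy. Near-optimal machine unlearning utility for smooth
strongly convex losses. arXiv:2606.01527, 2026.
\bibitem{radic} L. Radi\'c, V. Singhal, A. Sanyal. Why forget-only unlearning needs memorization.
arXiv:2610.10519, 2026.
\bibitem{patterson} H. D. Patterson. Sampling on successive occasions with partial replacement of
units. \emph{J. R. Stat. Soc. B}, 12, 1950.
\bibitem{giles} M. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 56, 2008.
\bibitem{snvrg} D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex
optimization. NeurIPS, 2018.
\bibitem{continual} C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual
observation. STOC, 2010.
\bibitem{panprivate} C. Dwork, M. Naor, T. Pitassi, G. Rothblum, S. Yekhanin. Pan-private streaming
algorithms. ICS, 2010.
\bibitem{evolving} A. Anagnostopoulos, R. Kumar, M. Mahdian, E. Upfal. Sorting and selection on
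dynamic data. \emph{Theoret. Comput. Sci.}, 412, 2011.
\bibitem{buv} M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate
differential privacy. STOC, 2014.
\bibitem{dssuv} C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace
amounts. FOCS, 2015.
\bibitem{gdp} J. Dong, A. Roth, W. Su. Gaussian differential privacy. \emph{J. R. Stat. Soc. B}, 84,
2022.
\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Ann. Probab.}, 22, 1994.
\end{thebibliography}

\appendix

\section{Privacy and sampling preliminaries}

\begin{lemma}[Adaptive Gaussian measurements]
\label{lem:gauss}
Consider two experiments that draw a variable $\zeta$ from the same law, followed by at most $H$
vectors. Given $\zeta$ and the earlier vectors, the $t$-th vector is distributed as
$m_t+\N_{s_t}$ in the first experiment and as $m'_t+\N_{s_t}$ in the second. Here $m_t$ and $m_t'$
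are functions of $\zeta$ and the earlier vectors, and $s_t$ is a function of $\zeta$. Suppose
that, in the first experiment, with probability at least $1-\delta/6$,
\[
\|m_t-m'_t\|\le\mu s_t/\sqrt H\qquad\text{for all }t.
\]
Then the outcomes of the two experiments, $\zeta$ included, are
$(\eps,\delta)$-indistinguishable.
\end{lemma}

\begin{proof}
Define a third experiment that uses the mean $m_t$ when the inequality holds at step $t$, and
$m'_t$ otherwise. It can be coupled with the first until a violation occurs, so these two are
within total variation $\delta/6$. By adaptive composition of Gaussian mechanisms \cite{gdp}, the
third and second experiments satisfy $\mu$-Gaussian DP. For our value of $\mu$, this implies
$(\eps,\delta/2)$-indistinguishability \cite[Lemma~1]{bac}. Finally,
$\delta/2+e^\eps\delta/6\le\delta$.
\end{proof}

\begin{lemma}[Panels]
\label{lem:panel}
Let $S$ be a panel of size $s$, and let $v$ be a fixed field.
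\begin{enumerate}
\item[(a)] $\E\|S[v]-\Avg[v]\|^2\le\Avg[\|v\|^2]/s$.
\item[(b)] If $\|v(i)\|\le1$ for all $i$ and $v$ is supported on at most $K$ slots, then, with
probability at least $1-e^{-\lambda}$,
\[
\|S[v]-\Avg[v]\|\le C\Bigl(\sqrt{\frac{\lambda K}{ns}}+\frac\lambda s\Bigr).
\]
\item[(c)] If $|V|\le K$, then $|S\cap V|/s\le C(K/n+\lambda/s)$ with probability at least
$1-e^{-\lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i_t$ be the pick in the $t$-th interval, and let $X_t:=(v(i_t)-\E v(i_t))/s$. Then
$S[v]-\Avg[v]=\sum_tX_t$ and $\sum_t\E\|X_t\|^2\le\Avg[\|v\|^2]/s$. Pairwise independence gives (a).

For independent centered Euclidean vectors with $\|X_t\|\le a$, the Rosenthal inequality of
\cite[Theorem~4.1]{pinelis} gives
\[
\Bigl(\E\Bigl\|\sum_tX_t\Bigr\|^\lambda\Bigr)^{1/\lambda}
\le C\Bigl(\Bigl(\lambda\sum_t\E\|X_t\|^2\Bigr)^{1/2}+\lambda a\Bigr).
\]
Since $\lambda$ is even, $\|\sum_tX_t\|^\lambda$ is a polynomial of degree $\lambda$ in the $X_t$.
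The inequality therefore holds under $\lambda$-wise independence. Taking $a=2/s$ and applying
Markov's inequality gives (b). Part (c) is (b) for the indicator function of $V$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cert}}
\label{app:cert}

\subsection{The state depends on few, recent measurements}

A measurement has \emph{level $j$} if it is made by track $j$, or if it is a correction measured
during a block of level $j$. Fix a request $r\ge0$. Let $E_j$ be the union of the requests that
arrived after the first of the last $W_j$ ticks preceding the release $\theta_r$. Each such request
$G_s$ accounts for $g_s$ of these ticks. Hence
\begin{equation}
\label{eq:erased}
E_0\subseteq\dots\subseteq E_\Lambda,\qquad |E_j|\le W_j\le2^jW_0 .
\end{equation}

\begin{lemma}[Live measurements]
\label{lem:live}
Given the clock, there is a set of at most $H$ \emph{live} measurements, some possibly unfinished,
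with the following properties.
\begin{enumerate}
\item[(a)] The state $Z_r$ is a function of the clock, the panels and the live measurements. The
point at which a live measurement evaluates gradients is a function of live measurements that were
completed before it began.
\item[(b)] A live measurement of level $j$ began within the last $W_j$ ticks. Outside $E_j$, its
sweep therefore sees the dataset $D_r$.
\end{enumerate}
Moreover, for every block $I$ with parent $P$, the pair $(a_I,a_P)$ is independent of $S_I$, and
$a_P$ is independent of $S_P$.
\end{lemma}

\begin{proof}
A block of level $j$ begins at most $\frac32\cdot2^j$ rounds before each of its children. In
\eqref{eq:estimator}, $I_j$ therefore begins at most $3\cdot2^j-3$ rounds before $I_0$. In
particular, the corrections used there have not been discarded.

Let $t$ be the index of the current round. Declare the following measurements live:
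\begin{enumerate}
\item[(i)] those of all tracks in the current and the previous epoch;
\item[(ii)] for $j\ge1$, the corrections measured in the blocks of level $j$ that began in round
$t-2R-3\cdot2^j$ or later;
\item[(iii)] for $j\ge1$, those of track $j$ in the epochs that supplied the anchors of these blocks.
\end{enumerate}
Tracks restart at every epoch, and (ii) contains all the corrections that are stored or that were
used by track $0$ in the epochs of (i). This proves (a). The epoch that supplies an anchor begins at
most $2R$ rounds before the block. Every live measurement of level $j$ thus began within the last
$(4R+3\cdot2^j+1)\tau\le W_j$ ticks, which proves (b). Training lasts $W_\Lambda$ ticks, so all these
measurements were indeed made.

For $j\ge1$, item (ii) involves at most $2R/2^j+4$ blocks, hence at most $10R$ corrections. Track $j$
contributes at most $8$ epochs. Indeed, if $2^j\le R$, they all begin in the rounds $t-7R,\dots,t$,
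and otherwise there are at most $5$ blocks in (ii). The total is at most $2R+18R\Lambda\le H$.

Finally, the anchors of level $j\ge1$ are computed by tracks that use their own panels and noise.
They are independent of all the panels $S_I$. If $I$ is a round, $S_I$ enters no gradient step before
the end of $I$, so it is independent of $(a_I,a_P)$ in this case too.
\end{proof}

We now apply Lemma~\ref{lem:gauss} to the live measurements, ordered by starting time, with $\zeta$
consisting of the clock and the panels. The first experiment is the actual run. By
Lemma~\ref{lem:live}(a), the means $m_t$ and $m'_t$ evaluate gradients at the same point, and the
state is a post-processing of the outcome. We use Lemma~\ref{lem:panel} at most twice per measurement,
so the total failure probability is at most $2He^{-\lambda}\le\delta/6$.

\subsection{Counterfactual calibration}

The second experiment is the run started from $D\setminus V$. The fields of the two runs differ only
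on $V$, by vectors of norm at most $1$. A measurement involves at most two panels, each of size at
least $b$. Lemma~\ref{lem:panel}(c) gives
\[
\|m_t-m_t'\|\le C(k/n+\lambda/b).
\]
By \eqref{eq:noise}, the condition of Lemma~\ref{lem:gauss} holds.

\subsection{Cumulative calibration}

The second experiment runs the same number of ticks, with the dataset equal to $D_r$ from the start.
Its final clock is uniform. Given the clock, Lemma~\ref{lem:live} shows that the law of its final state
does not depend on the number of ticks, as long as that number is at least $W_\Lambda$. This state
therefore has exactly the law of $\A(D_r)$.

For a live measurement of level $j$, let $u$ be the difference between the fields of the two runs, set
to zero on the slots not yet swept. It is supported on $E_j$, and $\|u(i)\|\le1$.

If the measurement is made by track $j$, Lemma~\ref{lem:panel}(c) gives
$\|m_t-m'_t\|\le C(W_j/n+\lambda/b)$, as required by the noise scale $\sigma_j$.

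If it is a correction $Y_I$ measured during a block $P$, then
\[
m_t-m'_t=\bigl(S_P[u]-\Avg[u]\bigr)-\bigl(S_I[u]-\Avg[u]\bigr).
\]
Given the clock, $u$ is a function of $a_P$, which is independent of each of the two panels. These have
sizes $n_j$ and $n_j/2\ge b$. By Lemma~\ref{lem:panel}(b) and \eqref{eq:erased},
\[
\|m_t-m'_t\|\le C\Bigl(\sqrt{\frac{\lambda W_j}{n\,n_j}}+\frac\lambda b\Bigr)
\le C\Bigl(\sqrt{\frac{W_0}{n}\cdot\frac{\lambda}{b}}+\frac\lambda b\Bigr)
\le 2C\Bigl(\frac{W_0}n+\frac\lambda b\Bigr).
\]
The smallest noise scale $\sigma_0$ thus suffices for the corrections of every level.
Lemma~\ref{lem:gauss} concludes the proof. \hfill$\square$

\section{Proofs of Theorem~\ref{thm:utility} and Proposition~\ref{prop:resources}}
\label{app:utility}

\subsection{Proof of Theorem~\ref{thm:utility}}

Fix $r$ and condition on the clock. Write $\theta^\star:=\theta_r^\star$, $F:=f_{D_r}-\Omega$ and
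$\ltwo X:=(\E\|X\|^2)^{1/2}$. Both calibrations satisfy $w\le b\le n$ and
$b\ge\sqrt{nw}/2\ge4\kappa^2$. Since $f_{D_r}$ is $1$-strongly convex and $2\kappa$-smooth, a step
\eqref{eq:step} from $x$ to $x^+$ satisfies
\begin{equation}
\label{eq:contract}
\ltwo{x^+-\theta^\star}\le(1-\eta)\ltwo{x-\theta^\star}+\eta\ltwo{\hat g-\nabla F(x)} .
\end{equation}
Each epoch starts within distance $1$ of $\theta^\star$, and $(1-\eta/2)^R\le1/n$.

\paragraph{Anchors}
In a live round $I$ of track $j\ge1$, Lemma~\ref{lem:live}(b) gives
$\|\Avg[v_{I,x}]-\nabla F(x)\|\le W_j/n$. The panel is fresh, so its sampling error is at most
$b^{-1/2}$ in $L^2$. Unrolling \eqref{eq:contract}, every anchor $a$ supplied by a live epoch of track
$j$ satisfies
\[
\ltwo{a-\theta^\star}\le A_j:=\frac1n+\frac1{\sqrt b}+\frac{W_j}n+\sqrt p\,\sigma_j .
\]

\paragraph{The corrected gradient}
Consider a round $I_0$ of the epoch that produced $\theta_r$, with iterate $x$. Write $S_j,v_j,a_j$ for
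$S_{I_j},v_{I_j},a_{I_j}$, so that $a_0=x$. The panel $S_\Lambda$ contains every slot. Substituting
\eqref{eq:correction} in \eqref{eq:estimator} and telescoping,
\begin{equation}
\label{eq:telescope}
\hat g-\Avg[v_0]=\sum_{j=0}^{\Lambda-1}\Bigl(S_j[v_j-v_{j+1}]-\Avg[v_j-v_{j+1}]\Bigr)+\text{noise},
\end{equation}
where the noise has $L^2$ norm $\sqrt{(\Lambda+1)p}\,\sigma_0$.

Outside $E_{j+1}$, the two sweeps see the same content, so
$\|v_j(i)-v_{j+1}(i)\|\le\kappa\|a_j-a_{j+1}\|$. On $E_{j+1}$, this difference is at most $2$. By
Lemma~\ref{lem:live}, the field $v_j-v_{j+1}$ is independent of $S_j$. Lemma~\ref{lem:panel}(a) and
\eqref{eq:erased} bound the $L^2$ norm of the $j$-th term of \eqref{eq:telescope} by
\[
\frac{\kappa\ltwo{a_j-a_{j+1}}}{\sqrt{n_j}}+2\sqrt{\frac{W_{j+1}}{n\,n_j}}
\le\frac{\kappa\bigl(\ltwo{a_j-\theta^\star}+\ltwo{a_{j+1}-\theta^\star}\bigr)}{\sqrt{n_j}}
+3\sqrt{\frac{W_0}{nb}} .
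\]
We sum over $j$, and use $\kappa/\sqrt{n_0}\le1/2$ and $\|\Avg[v_0]-\nabla F(x)\|\le W_0/n$. This gives
$\ltwo{\hat g-\nabla F(x)}\le\frac12\ltwo{x-\theta^\star}+\Xi$, where
\[
\Xi:=\frac{W_0}n+\sqrt{(\Lambda+1)p}\,\sigma_0+3\Lambda\sqrt{\frac{W_0}{nb}}
+3\kappa\sum_{j=1}^\Lambda\frac{A_j}{\sqrt{n_j}} .
\]
Unrolling \eqref{eq:contract} over the epoch yields $\ltwo{\theta_r-\theta^\star}\le1/n+2\Xi$.

\paragraph{The two calibrations}
Let $\gamma:=\sqrt{\kappa p}/\eps$. Then $W_0=\tilde O(\kappa b/w)$ and
$\sqrt p\,\sigma_j=\tilde O(\gamma(k_j/n+1/b))$. Let $\gamma':=1$ for the counterfactual calibration and
$\gamma':=\gamma$ for the cumulative one. Since $W_j\le W_0+4n_j/w$,
\[
A_j=\tilde O\Bigl(\frac1{\sqrt b}+\frac{W_0}n+\sqrt p\,\sigma_0+\frac{\gamma'n_j}{nw}\Bigr).
\]
The geometric sums satisfy $\sum_jn_j^{-1/2}\le4/\sqrt b\le2/\kappa$ and $\sum_j\sqrt{n_j}\le4\sqrt n$.
Therefore
\[
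\Xi=\tilde O\Bigl(\frac{\kappa b}{nw}+\gamma\Bigl(\frac{k_0}n+\frac1b\Bigr)
+\sqrt{\frac\kappa{nw}}+\frac\kappa b+\frac{\kappa\gamma'}{w\sqrt n}\Bigr).
\]
The last three terms are $O(\kappa\gamma'/\sqrt{nw})$. Substituting the values of $k_0$ and $b$, we obtain
\[
\Xi=\tilde O\Bigl(\frac\kappa\eps\Bigl(\frac{p^{1/4}}{\sqrt{nw}}+\frac{\sqrt p\,k}n\Bigr)\Bigr)
\quad\text{(counterfactual)},\qquad
\Xi=\tilde O\Bigl(\frac{\kappa\gamma}{\sqrt{nw}}\Bigr)\quad\text{(cumulative)}.
\]
Since $w\ge q/(8\log_2n)$, squaring proves the theorem. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:resources}}

In one tick, each track reads $w$ slots. The current block of each level $j\ge1$ reads $w$ slots of its
own panel and $w/2$ slots for each child. The total is $(3\Lambda+1)w\le q$, and the positions depend
only on the clock and the panels. Training costs $qW_\Lambda=\tilde O(\kappa n)$ gradients. Each level
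stores $O(1)$ vectors and panels. A panel is described by a uniformly random polynomial of degree less
than $\lambda$ over the field with $n$ elements: the pick in the $t$-th interval is given by the leading
bits of its value at the $t$-th field element. This takes $\lambda\log_2n$ bits.

For the finite implementation, round the coordinates of all per-record gradients and iterates toward
zero, to multiples of $n^{-4}$. Round the Gaussian noise down to a multiple of $n^{-5}$. Store each
accumulator modulo a symmetric interval of integer length $(n/(\eps\delta))^{\Theta(1)}$. The state then
fits in $B_0$ bits.

All increments of an accumulator are multiples of $n^{-5}$, so its stored value is a function of the
measurement with unrounded noise. Rounded gradients still have norm at most $1$, which is the only
property of the gradients used in Appendix~\ref{app:cert}. Theorem~\ref{thm:cert} is therefore unchanged.
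Rounding adds $O((\Lambda+\kappa)n^{-3})$ to $\Xi$ and to each $A_j$. For a long enough interval, the
probability that a live measurement wraps around is at most $n^{-2}$, and the squared error is always at
most $4$. Theorem~\ref{thm:utility} is therefore unchanged as well. \hfill$\square$

\section{Proof of Theorem~\ref{thm:joint}}
\label{app:joint}

The reference does not know in which coordinate the deleted records lay. If the risk is small, the
reference is therefore very accurate in that coordinate. The certificate transfers this accuracy to the
actual release, which has read too little to achieve it.

\paragraph{Instance}
Let
\[
J:=\Bigl\lfloor\min\Bigl\{k,\ \sqrt{\frac n{400q}},\ \frac n{4B}\Bigr\}\Bigr\rfloor\ge1,\qquad
N:=\Bigl\lfloor\frac{n-1}J\Bigr\rfloor,\qquad\Delta:=\frac Jn .
\]
Then $N\ge n/(2J)\ge\max\{200qJ,2B\}$, and in particular $N\ge p$. It suffices to show that
$\rho>10^{-5}p\Delta^2$. Suppose otherwise.

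Form $N$ disjoint groups of $J$ slots, and leave the remaining slots empty. There is at least one of
these. Every slot of group $a$ holds $s_a\mathbf e_{j_a}$, where $\mathbf e_1,\dots,\mathbf e_p$ is the
standard basis. The signs $s_a\in\{\pm1\}$ and the labels $j_a\in\{1,\dots,p\}$ are independent and
uniform.

\emph{Stream $a$} erases group $a$ in $J$ single-slot requests. \emph{Stream $0$} names an empty slot $J$
times. We run all streams with the same $\omega$. Let $\theta^a$ and $\theta^0$ be their last releases,
and let $\theta^{a\star}$ and $\theta^{0\star}$ be the corresponding minimizers. Thus
$\theta^{0\star}-\theta^{a\star}=\Delta s_a\mathbf e_{j_a}$. We call a release \emph{wrong at $j$} if its
$j$-th coordinate is at distance at least $\Delta/2$ from that of its minimizer. By Markov's inequality,
the expected number of coordinates at which a release is wrong is at most
$4\rho/\Delta^2\le4\cdot10^{-5}p$. Below, $a$ is uniform on $\{1,\dots,N\}$ and independent of everything
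else.

\paragraph{The release $\theta^a$ is rarely wrong at $j_a$}
The reference for $\theta^a$ is either retraining without group $a$, or the counterfactual run in which
$V$ is group $a$. The latter is allowed because $J\le k$. In both cases, the reference is a release of the
pipeline on a dataset in which group $a$ is empty from the start. Its minimizer is $\theta^{a\star}$, and
its error is independent of $j_a$. It is thus wrong at $j_a$ with probability at most $4\cdot10^{-5}$. We
apply the certificate for each fixed dataset and average. This shows that $\theta^a$ is wrong at $j_a$
with probability at most $4e\cdot10^{-5}+\delta\le0.011$.

\paragraph{The release $\theta^0$ is rarely wrong at $j_a$}
Let $N_j$ be the number of groups with label $j$. Since $\E N_{j_a}\le1+N/p\le2N/p$, we have
$N_{j_a}>200N/p$ with probability at most $0.01$. Given the dataset and $\omega$, a coordinate $j$ with
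$N_j\le200N/p$ equals $j_a$ with probability at most $200/p$. Hence $\theta^0$ is wrong at $j_a$ with
probability at most $0.01+(200/p)\cdot4\cdot10^{-5}p=0.018$.

\paragraph{Contradiction}
Let $\mathcal H$ be the set of groups in which stream $0$ reads a slot. Since $|\mathcal H|\le qJ$, we have
$\Pr(a\in\mathcal H)\le0.005$. With probability at least $0.96$, therefore,
\begin{equation}
\label{eq:decode}
a\notin\mathcal H\qquad\text{and}\qquad s_a\,(\theta^0-\theta^a)_{j_a}>0 .
\end{equation}

Suppose that the pipeline is blind and $a\notin\mathcal H$. By induction on the reads, streams $0$ and $a$
make the same reads and receive the same answers. Then $\theta^a=\theta^0$, which contradicts
\eqref{eq:decode}.

Suppose that the pipeline is $B$-bit oblivious. All streams then read the same positions, and $\mathcal H$
is a function of $\omega$. Condition on $\omega$, on all the labels, and on the signs of the groups in
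$\mathcal H$. The other signs remain independent and uniform. Let $\hat s_a\in\{\pm1\}$ be the sign of
$(\theta^0-\theta^a)_{j_a}$, with zero counted as positive. The vector $(\hat s_a)_{a\notin\mathcal H}$ is a
function of $Z_0$, so it takes at most $2^B$ values. The maximal inequality for sub-Gaussian variables
gives
\[
\E\sum_{a\notin\mathcal H}\hat s_as_a\le\sqrt{2NB\log2}.
\]
By \eqref{eq:decode}, the left-hand side is at least $0.92N$. Hence $N<2B$, a contradiction.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:single}}
\label{app:single}

To follow the deletion of a cluster of records, the pipeline must recover the center of that cluster. Its
memory cannot hold all the centers, so it must rely on the few slots of the cluster that it reads. If it
reads fewer than about $\sqrt p$ of them, one of their records can be traced in the release.

\paragraph{Parameters}
Let
\[
h:=\lfloor\sqrt p\rfloor,\qquad
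J:=\Bigl\lfloor\min\Bigl\{\sqrt{\frac{nh}{4q}},\ \frac{np}{8192\,hB}\Bigr\}\Bigr\rfloor .
\]
Theorem~\ref{thm:joint} with $k=1$ gives $\rho\ge cp/n^2$. If $J<2h$, then
$\min\{\sqrt p/(nq),p/B^2\}\le Cp/n^2$, and we are done. Assume $J\ge2h$. It suffices to prove that
$\sqrt\rho\ge cJ/(n\log n)$. The number $N:=\lfloor n/J\rfloor\ge n/(2J)$ satisfies
\begin{equation}
\label{eq:params}
\frac{qJ}h\le\frac N2,\qquad hB\le\frac{Np}{4096},\qquad hJ\le n .
\end{equation}

\paragraph{Instance}
Form $N$ disjoint clusters of $J$ slots, and leave the other slots empty. Draw independent standard
Gaussian vectors $u_a$, one per cluster, and $z_i$, one per slot. For a slot $i$ of cluster $a$, let
$x_i:=u_a+z_i$. Its record is the projection of $x_i/\nu$ on the unit ball, where $\nu:=10\sqrt{p\log n}$.
The Chernoff bound $\Pr(\chi^2_p>50p\log n)\le n^{-12}$ and the Cauchy--Schwarz inequality give
\begin{equation}
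\label{eq:tail}
\E\bigl[\|X\|^2\mathbf 1\{\|X\|>\nu\}\bigr]\le\nu^2n^{-6}\qquad\text{for }X=x_i\text{ and }X=z_i .
\end{equation}
In particular, the projections move each minimizer by at most $n^{-3}$ in $L^2$.

Let $\bar x_a$ be the average of the $x_i$ over cluster $a$. Let $\theta_0$ be the initial release, and let
$\theta^a$ be the release after cluster $a$ has been erased in $J$ single-slot requests. All these runs use
the same $\omega$. Define the rescaled errors
\[
e_0:=\frac{n\nu}J\theta_0-\sum_{a'}\bar x_{a'},\qquad
e_a:=\frac{n\nu}J\theta^a-\sum_{a'\ne a}\bar x_{a'} .
\]
They have $L^2$ norm at most $\alpha\sqrt p$, where
\[
\alpha:=\frac{10\,n\sqrt{\log n}}{J}\bigl(\sqrt\rho+n^{-3}\bigr).
\]
Since $\rho\ge c/n^2$, we have $n^{-3}\le C\sqrt\rho$. It thus suffices to show that
$\alpha\ge c/\sqrt{\log n}$, and we may assume $\alpha\le1/4$. Finally, let
\[
y_a:=\frac{n\nu}J(\theta_0-\theta^a)=\bar x_a+e_0-e_a,\qquad\text{so that}\qquad\ltwo{y_a}\le2\sqrt p .
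\]

\paragraph{A statistic that the reads do not reveal}
All the runs read the same set of at most $qJ$ positions, which is determined by $\omega$. Let $\mathcal L$
be the set of clusters that contain at most $h$ of them. By \eqref{eq:params}, $|\mathcal L|\ge N/2$. For
$a\in\mathcal L$, choose, as a function of $\omega$, a set $T_a$ of exactly $h$ slots of cluster $a$ that
contains those read. Set
\[
\xi_a:=u_a-\sum_{i\in T_a}z_i .
\]
Let $\mathcal F$ be generated by $\omega$, the $x_i$ in the sets $T_a$, and the $x_i$ in the clusters outside
$\mathcal L$. Given $\omega$, the Gaussian vector $\xi_a$ is uncorrelated with $x_i$ for every $i\in T_a$.
Given $\mathcal F$, the vectors $\xi_a$, $a\in\mathcal L$, are therefore independent with law
$\N(0,(h+1)I_p)$. On the other hand,
$\E[\langle\bar x_a,\xi_a\rangle\mid\omega]=p(1-h/J)\ge p/2$. Substituting $\bar x_a=y_a-e_0+e_a$, we obtain
\begin{equation}
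\label{eq:four}
\frac{Np}4\le\E\sum_{a\in\mathcal L}\langle y_a,\xi_a\rangle
-\E\Bigl\langle e_0,\sum_{a\in\mathcal L}\xi_a\Bigr\rangle
+\E\sum_{a\in\mathcal L}\langle e_a,u_a\rangle
-\E\sum_{a\in\mathcal L}\sum_{i\in T_a}\langle e_a,z_i\rangle .
\end{equation}

\paragraph{Memory term}
Given $\mathcal F$, the concatenation $y=(y_a)_{a\in\mathcal L}$ is a function of $Z_0$. It therefore points in
one of at most $2^B$ directions, which are determined by $\mathcal F$. The largest square of $2^B$ standard
Gaussian variables has mean at most $4\log(2^B\sqrt2)\le5B$, whatever their dependence. By the
Cauchy--Schwarz inequality, the first term of \eqref{eq:four} is at most
\[
\sqrt{4Np}\,\sqrt{5(h+1)B}\le7\sqrt{NphB}.
\]

\paragraph{Accuracy terms}
The second term is at most $\alpha\sqrt p\,\sqrt{N(h+1)p}\le\sqrt{NphB}$, since $p\le B$. By
\eqref{eq:params}, the first two terms add up to at most $Np/8$. The third term is at most $\alpha Np$.

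\paragraph{Certificate term}
For a slot $i$ of cluster $a$, let $\mathcal B_i$ be the event $|\langle e_a,z_i\rangle|>t\|e_a\|$, where
$t:=\sqrt{2\log(6n)}$. Replace $\theta^a$ by its counterfactual reference for $V=\{i\}$. Then $e_a$ becomes
independent of $z_i$, and the event has probability at most $2e^{-t^2/2}=1/(3n)$. We apply the certificate
for each fixed value of the vectors $u_{a'}$ and $z_{i'}$, and average. In the actual run,
\[
\Pr(\mathcal B_i)\le\frac e{3n}+\delta\le\frac2n .
\]
With \eqref{eq:tail}, this gives $\E[\mathbf 1_{\mathcal B_i}\|z_i\|^2]\le3\nu^2/n$. Now set $T_a:=\emptyset$ for
$a\notin\mathcal L$. For every $a$,
\[
\sum_{i\in T_a}|\langle e_a,z_i\rangle|\le\|e_a\|\Bigl(ht+\sum_{i\in T_a}\mathbf 1_{\mathcal B_i}\|z_i\|\Bigr).
\]
The square of the last sum is at most $h$ times the sum of $\mathbf 1_{\mathcal B_i}\|z_i\|^2$ over the whole
cluster. Its mean is thus at most $3hJ\nu^2/n\le3\nu^2$. The fourth term of \eqref{eq:four} is therefore at
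most
\[
N\alpha\sqrt p\,\bigl(ht+\sqrt3\,\nu\bigr)\le C\alpha Np\sqrt{\log n}.
\]

Combining the four bounds, \eqref{eq:four} gives $Np/8\le C\alpha Np\sqrt{\log n}$. Hence
$\alpha\ge c/\sqrt{\log n}$, which proves the theorem. \hfill$\square$

\end{document}
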